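# Zero weights and inconsistency of constrained kernel estimators in semiparametric copula models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator can be given mean zero and variance one by reweighting the observations. This paper asks what becomes of the observations that lose their weight. We work with the Gaussian kernel and bivariate Gaussian copulas. For one cluster with finite variances, these observations lower the average log-likelihood by up to one half per margin, asymptotically, and this loss determines a shrinkage of the copula estimate. With minimum Euclidean norm weights, the loss vanishes for all vanishing bandwidths if and only if the squared variable is attracted to the normal law. With a bandwidth of order $n^{-1/5}$ and symmetric regularly varying tails of index $\alpha\in(10/3,4)$, it tends to $(4-\alpha)/\{2\alpha(\alpha-1)\}$. A nonzero copula parameter is then estimated inconsistently, although the unconstrained method is consistent. A smooth strictly convex criterion for the weights avoids the loss for all margins and bandwidths if and only if it is at least as steep at zero as the entropy, up to a constant. For mixtures with the same tails and bandwidths, the contrast between the methods persists at any iteration whose posterior probabilities are consistent and whose locations and scales move by $o_P(n^{-2/5})$.

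**Keywords:** copula; kernel; moment constraint; pseudo-likelihood; regular variation; mixture model.

## 1 Introduction

In the semiparametric copula mixture model of Mazo and Averyanov [11], the clusters share their marginal shapes, called generators, up to location and scale. Each generator has mean zero and variance one. Their algorithm builds on [2, 4] and imposes these two moments on a kernel estimator through nonnegative weights of minimum Euclidean norm. They prove pointwise consistency under a finite fourth moment and a condition on the sample maximum.

Such estimators have mostly been judged by their pointwise or integrated error. Chen [5] used empirical likelihood weights, and Hall and Presnell [10] considered a family of distances. The closest theory is that of Oryshchenko and Smith [12]. For moment functions with a finite covariance matrix, they show that the choice among generalized empirical likelihood weights matters only in higher order terms.

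The algorithm, however, inserts the estimator into a likelihood, where tails matter. Hall [9] showed that the Kullback–Leibler loss of the ordinary kernel estimator depends on how the tails of the kernel and of the density interact. At a data point, the ordinary estimator is protected by the kernel centered at that point. A zero weight removes this protection.

This raises three questions. What do the discarded observations cost? For which generators is the cost negligible? Which criteria for the weights are always safe? We answer all three for one cluster, a bivariate Gaussian copula and the Gaussian kernel, and partly extend the answers to mixtures. The cost can be of first order, so the criteria are not interchangeable. Schennach [13] reached a conclusion of this kind for misspecified moment models, where it is empirical likelihood that fails. Here the model is correct and it is the Euclidean norm that fails.

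Sections 2 and 3 describe the model and the algorithms. Section 4 treats one cluster and Section 5 treats several. Open problems and a summary follow, and the proofs are in the Appendix.

## 2 The model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $c(\cdot,\cdot;\rho)$, $|\rho|<1$, be the Gaussian copula density. The observations $(X_{i1},X_{i2})$, $i=1,\dots,n$, are independent with density

$$
\sum_{z=1}^K\pi_z\,c\left(G_1\Big(\frac{x_1-\mu_{1,z}}{\sigma_{1,z}}\Big),G_2\Big(\frac{x_2-\mu_{2,z}}{\sigma_{2,z}}\Big);\rho_z\right)\prod_{j=1}^2\frac1{\sigma_{j,z}}g_j\Big(\frac{x_j-\mu_{j,z}}{\sigma_{j,z}}\Big),\tag{1}
$$

where all $\pi_z>0$. The generator $g_j$ is a density with mean zero, variance one and distribution function $G_j$.

We drop the index $j$ when one margin is considered. Then $\varepsilon$ denotes a variable with density $g$, and $\tau(t)=P(|\varepsilon|>t)$. The symbol $P_n$ denotes the average over $i=1,\dots,n$.

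## 3 Estimation

### 3.1 The algorithms

An iteration of the algorithms of [11] receives parameters that include locations $\mu^-$ and scales $\sigma^-$. It has four steps.

1. Compute the posterior probabilities $w_{iz}$.
2. Put $\pi_z^+=P_nw_z$. Let $\mu^+_{j,z}$ and $(\sigma^+_{j,z})^2$ be the means and variances of the data weighted by $w_{iz}$.
3. Draw independent labels $Z_i$ from the $w_{iz}$. For each margin, form the pseudo-sample $x_i=(X_{ij}-\mu^-_{j,Z_i})/\sigma^-_{j,Z_i}$ and the estimator
$$
\hat g(x)=\frac1{nh}\sum_{i=1}^nv_i\,\phi\Big(\frac{x-x_i}h\Big),\tag{2}
$$
with distribution function $\hat G$.
4. Compute the normal scores $y_{ijz}=\Phi^{-1}\circ\hat G_j((X_{ij}-\mu^+_{j,z})/\sigma^+_{j,z})$. Let $\hat\rho_z$ maximize $\sum_iw_{iz}\log c(\Phi(y_{i1z}),\Phi(y_{i2z});r)$ over $r$.

Algorithm 1 takes $v_i=1$, and we then write $\tilde g$ for (2). Algorithm 2 minimizes $P_nJ(v)$ subject to

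$$
v_i\ge0,\qquad P_nv=1,\qquad P_n[vx]=0,\qquad P_n[vx^2]=1-h^2.\tag{3}
$$

The choice in [11] is the Euclidean criterion $J(v)=(v-1)^2/2$. More generally, a *criterion* is a function $J$ that is twice continuously differentiable on $(0,\infty)$, with $J''>0$, $J(1)=J'(1)=0$ and $J(0)=J(0+)\le\infty$.

Step 4 can be solved explicitly. Let $p$ and $2+e$ be the weighted means of $y_1y_2$ and $y_1^2+y_2^2$ in a cluster. The objective is proportional to

$$
\ell(r)=-\frac12\log(1-r^2)-\frac{(2+e)r^2-2pr}{2(1-r^2)}.\tag{4}
$$

Its derivative has the sign of $p-r-er/(1+r^2)$. Hence, if $e>-1$ and $|p|<1+e/2$, the maximizer is the unique root in $(-1,1)$ of

$$
r+\frac{er}{1+r^2}=p.\tag{5}
$$

### 3.2 A heuristic

The constraints remove an amount $h^2$ of variance from the sample. With heavy tails, a fixed share of it comes from discarding the extreme observations. A discarded observation at distance $D$ from the retained ones has a squared normal score of about $D^2/h^2$. The factors $h^2$ and $h^{-2}$ cancel, so a vanishing change in the sample can produce a nonvanishing $e$ in (5).

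## 4 Likelihood and dependence under moment constraints

**Assumption 1.** *Model (1) holds with $K=1$. Each bandwidth $h$, possibly random, satisfies $h/h_n\to1$ in probability for some deterministic sequence $h_n\to0$.*

The rule of thumb used in [11] satisfies this with $h_n\propto n^{-1/5}$ when the quartiles are unique. For $K=1$, the output does not change after the second iteration, and the pseudo-sample is the standardized sample. We study this final output. Define the *excess* of margin $j$ by

$$
e_j=P_ny_j^2-1.
$$

**Theorem 1.** *Suppose Assumption 1 holds and let $J$ be any criterion. The weights exist with probability tending to one, and $\int|\hat g_j-\tilde g_j|\to0$ in probability. Moreover $-o_P(1)\le e_j\le1+o_P(1)$, and*

$$
\frac1n\sum_{i=1}^n\log\frac{\tilde g_j(x_i)}{\hat g_j(x_i)}=\frac{e_j}2+o_P(1),\qquad\hat\rho+\frac{(e_1+e_2)\hat\rho}{1+\hat\rho^2}=\rho+o_P(1).\tag{6}
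$$

*For Algorithm 1, $e_j\to0$ and $\hat\rho\to\rho$ in probability.*

Thus one observable number per margin governs both the likelihood and the dependence estimate. If $\rho\ne0$, then $\hat\rho$ is consistent exactly when both excesses vanish. The next two theorems say when this happens for the weights of [11].

**Theorem 2.** *Suppose Assumption 1 holds and $J$ is Euclidean. If $\varepsilon^2$ is in the domain of attraction of the normal law, the excess tends to zero in probability. Otherwise, there is a deterministic bandwidth with $h\to0$ and $nh\to\infty$ for which it does not.*

In particular, a finite fourth moment is enough, with no condition on the sample maximum. For heavier tails, put

$$
H(t)=E\big[\varepsilon^2\min(\varepsilon^2/t^2,1)\big],\qquad\text{and define }t_n\text{ by }H(t_n)=h_n^2.\tag{7}
$$

**Theorem 3.** *Suppose Assumption 1 holds and $J$ is Euclidean. Let $g$ be symmetric and $\tau$ regularly varying with index $-\alpha$, $2<\alpha<4$. If $n\tau(t_n)\to\infty$, the excess converges in probability to*

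$$
\frac{4-\alpha}{\alpha(\alpha-1)}.
$$

*If $n\tau(t_n)\to0$, it converges to zero. When $h_n\propto n^{-1/5}$, the first case occurs for $\alpha>10/3$ and the second for $\alpha<10/3$.*

With the usual bandwidth, the failure is therefore not monotone in the tail index. Below $10/3$, the largest observations carry so much variance that a slight reduction of their weights is enough.

The last theorem of this section classifies the criteria.

**Theorem 4.** *Suppose Assumption 1 holds. If*

$$
\liminf_{v\downarrow0}\frac{J'(v)}{\log v}>0,\tag{8}
$$

*the excess tends to zero in probability for every generator and bandwidth.*

*If (8) fails, there are a continuous symmetric generator and a deterministic bandwidth, with $h\to0$ and $nh\to\infty$, such that the excess tends to one in probability along a subsequence. For the Euclidean criterion one can take $h=n^{-1/5}$.*

The worst case is thus either zero or one. Entropy, $J(v)=v\log v-v+1$, satisfies (8), and so do the Hellinger and empirical likelihood criteria. Minimizing $\sum_iv_i^\beta$ fails it for every $\beta>1$. Strict positivity of the weights is not sufficient, since $J'$ may tend to $-\infty$ too slowly. When both excesses tend to one, (6) divides a small correlation by about three.

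**Example 1.** *Take Euclidean weights, $h_n\propto n^{-1/5}$, and standardized Student generators with $7/2$ degrees of freedom. Each margin loses $1/35$ in average log-likelihood, and $\hat\rho$ tends to the root of $r+4r/\{35(1+r^2)\}=\rho$.*

**Example 2** (Copula selection)**.** *It is suggested in [11] to choose the copula family by comparing log-likelihoods. In Example 1, for all sufficiently small $\rho\ne0$, this rule prefers the Frank family to the true Gaussian family with probability tending to one.*

**Example 3** (One outlier)**.** *Consider standardized samples whose empirical laws converge to that of a generator. Let $x_1,\dots,x_{n-1}$ be uniformly bounded and $x_n=sh\sqrt n$, where $h\to0$ and $nh^4\to\infty$. With Euclidean weights, the excess tends to $s^2$ if $0<s<1$, and to zero if $s>1$.*

In Example 3, a single observation carrying a vanishing share of the variance has an effect of order one, while a larger observation has none.

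## 5 Several clusters

We now consider one iteration, whose index is deterministic but may depend on $n$. Let $w^*_{iz}$ be the true posterior probabilities.

**Assumption 2.** *Both generators are symmetric, with regularly varying tails of indices $\alpha_j\in(10/3,4)$. Each $n^{1/5}h_j$ tends in probability to a positive constant. At the iteration considered, $P_n|w_z-w_z^*|\to0$ in probability for all $z$, and $\mu^+-\mu^-$ and $\sigma^+-\sigma^-$ are $o_P(n^{-2/5})$.*

The conditions on the iteration say that the clustering is right and that the locations and scales have settled. They hold at the first iteration from the true parameter, by the Marcinkiewicz–Zygmund law of large numbers.

**Theorem 5.** *Suppose model (1) and Assumption 2 hold, with any $K\ge1$.*

*(i) For Algorithm 1, and for Algorithm 2 with a criterion satisfying (8), $\hat\rho_z\to\rho_z$ in probability for all $z$.*

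*(ii) Suppose $J$ is Euclidean and all $\rho_z\ne0$. There is $\delta>0$ such that, with probability tending to one, $|\hat\rho_z|\le|\rho_z|-\delta$ for some $z$.*

For these models, a run with Euclidean weights cannot settle in the above sense, cluster correctly and estimate the copulas consistently, all at once.

## 6 Open problems

**Convergence.** Theorem 5 concerns one iteration. We do not prove that a long run satisfies Assumption 2, for any criterion.

**Finite samples.** Our results are asymptotic and we report no simulations. In Example 1, the number of discarded observations grows only like $n^{1/15}$, so the limit should be approached slowly. The boundary case $\alpha=10/3$ is not treated.

**Other copulas.** A log-density that is continuous on the closed square, such as Frank's, is unaffected in the limit. For tail dependent copulas, the discarded observations of the two margins overlap, and the limit remains to be found.

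## 7 Summary

Constraining the variance of a Gaussian kernel estimator can leave the density asymptotically unchanged and still make a Gaussian copula estimate inconsistent. For one cluster, we measured the effect and characterized the generators and the criteria that exclude it. Replacing the Euclidean norm by the entropy keeps the constraints and the convexity of the problem, and removes the effect under the model's own assumption of finite variance.

## A Appendix

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line.

### A.1 Computation for Example 2

The marginal terms of the two log-likelihoods are equal. By (4), with $e\to4/35$ and $p\to\rho$ (see Section A.2), the maximized Gaussian copula term converges to $(35/39)\rho^2/2+O(\rho^4)$.

The Frank density is $1+\theta(1-2u_1)(1-2u_2)/2+O(\theta^2)$ uniformly, and its logarithm is continuous on $[0,1]^2$. Under the Gaussian copula, $E(1-2U_1)(1-2U_2)=(2/\pi)\arcsin(\rho/2)$. Since $\hat G_j\to G_j$ uniformly, the Frank term at $\theta=18\rho/\pi$ converges to

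$$
\frac{\theta\rho}{2\pi}-\frac{\theta^2}{72}+O(|\rho|^3)=\frac9{\pi^2}\,\frac{\rho^2}2+O(|\rho|^3).
$$

Finally, $9/\pi^2>35/39$. □

### A.2 Proof of Theorem 1

Put $y(x)=\Phi^{-1}(\hat G(x))$. The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives

$$
h\hat g(x)\le\phi(y(x)),\qquad\text{that is,}\qquad0\le y'\le1/h.\tag{9}
$$

This is a case of a known gradient bound for Gaussian smoothing [1]. If all points of positive weight lie in $[-L,L]$, then also

$$
|y(x)|\ge(|x|-L)/h.\tag{10}
$$

Lemmas 1 and 2 are deterministic. They concern samples whose empirical laws converge weakly to $G$, with $P_nx\to0$, $P_nx^2\to1$ and $h\to0$. Such samples are *standardized* if $P_nx=0$ and $P_nx^2=1$. The lemmas apply in probability to random samples, by passing to almost surely convergent subsequences.

Let $\psi(u)$ be the minimizer of $J(v)+uv$ over $v\ge0$, where it exists. The function $\psi$ is nonincreasing, with $\psi(0)=1$ and $\psi'(0)<0$. For the Euclidean criterion, $\psi(u)=(1-u)_+$. The form of the weights below is familiar from calibration in surveys [6].

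**Lemma 1.** *(i) For large $n$ the weights exist, $P_n|v-1|\to0$, and $\hat G\to G$ uniformly. Also $v_i=\psi(q(x_i))$ for a polynomial $q(x)=q_0+q_1x+\lambda x^2$ whose coefficients tend to zero.*

*(ii) For standardized samples, $\lambda>0$, $P_n[(1-v)q]=\lambda h^2$ and $|q_0|+|q_1|+\lambda\le Ch\sqrt\lambda$. In particular,*

$$
|q(x)-\lambda x^2|\le Ch(1+\sqrt\lambda|x|).\tag{11}
$$

*(iii) For standardized samples, fix $\eta\in(0,1)$ and let $A=\{i:v_i<\eta\}$. Then $P_n(A)\to0$, $\lambda x^2\ge\kappa$ on $A$, and $\limsup h^{-2}P_n[x^21_A]\le1/(1-\eta)$.*

*Proof.* (i) Choose $L$ such that $[-L,L]$ has positive mass under $G$. The empirical Gram matrix of $(1,x,x^2)$ on this interval has a positive definite limit. Hence (3) is satisfied by $v^0=1+r(x)1\{|x|\le L\}$ for a quadratic $r$ with vanishing coefficients. The minimizer therefore exists, and $P_nJ(v)\le P_nJ(v^0)\to0$.

Convexity gives $|v-1|\le\delta+C_\delta J(v)$ for every $\delta>0$. So $P_n|v-1|\to0$, and the convergence of $\hat G$ follows.

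Since $v^0>0$, Lagrange multipliers exist and $v_i=\psi(q(x_i))$. Thus $q\to0$ in $P_n$-measure. No nonzero quadratic vanishes $G$-almost everywhere, so the coefficients tend to zero.

(ii) The identity follows from (3). We have $(1-\psi(u))u\ge0$ for all $u$, and $(1-\psi(u))u\ge\kappa u^2$ near zero. Restricting the average to $[-L,L]$ gives

$$
\lambda h^2\ge\kappa(q_0^2+q_1^2+\lambda^2).
$$

Also $q\not\equiv0$, because $v\equiv1$ violates (3).

(iii) The first claim follows from (i). On $A$ we have $q\ge-J'(\eta)>0$. By (11), $\lambda x^2\ge\kappa$ and $q/(\lambda x^2)\to1$ uniformly on $A$. Now use $(1-\eta)P_n[q1_A]\le\lambda h^2$. □

**Lemma 2.** *For standardized samples, let $y_i=y(x_i)$ and $e=P_ny^2-1$. For every fixed $\eta\in(0,1)$:*

*(i) $e=P_n[y^21_A]+o(1)$ and $e\le h^{-2}P_n[x^21_A]+o(1)$;*

*(ii) $P_n\log(\tilde g/\hat g)=e/2+o(1)$;*

*(iii) $e\le2P_n[1_A\log(1/v)]+o(1)$.*

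*Proof.* (i) Since $\hat G\to G$ uniformly, the empirical law of the $y_i$ tends to the standard normal law. If $i\notin A$ has rank $r$ within $A^c$, then $\hat G(x_i)\ge\eta r/(2n)$. When $y_i\le0$, this gives $y_i^2\le2\log\{2n/(\eta r)\}$. Positive scores are handled with the ranks from the top.

Hence $P_n[y^41_{A^c}]$ is bounded, and $P_n[y^21_{A^c}]\to1$. By (9), $|y_i|\le C+|x_i|/h$, which gives the inequality.

(ii) Call the intervals $[kh,(k+1)h)$ cells, and put $\phi_{il}=\phi((x_i-x_l)/h)$. We use a covering argument as in [7]. For every index set $B$ and every $l$,

$$
\sum_{i\in B}\frac{\phi_{il}}{\sum_{m\in B}\phi_{im}}\le C.\tag{12}
$$

Indeed, each denominator is at least $\phi(1)$ times the number of points of $B$ in the cell of $x_i$. So each cell contributes at most the supremum over that cell of $\phi((\cdot-x_l)/h)/\phi(1)$, and these suprema have a bounded sum.

Taking all indices in (12) gives $P_n|\hat g/\tilde g-1|\le CP_n|v-1|\to0$. Taking $B=A^c$ gives $P_n[(\tilde g/\hat g)1_{A^c}]\le C/\eta$. By uniform integrability,

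$$
P_n\big[|\log(\tilde g/\hat g)|1_{A^c}\big]\to0.
$$

It remains to treat $A$. Let $k_i$ be the index of the cell of $x_i$. Let $N_i\ge1$ count the points $x_l$ in that cell with $v_l\ge v_i$. Then

$$
\phi(1)\frac{N_i}n\le h\tilde g(x_i)\le\phi(0),\qquad h\hat g(x_i)\ge\phi(1)v_i\frac{N_i}n.\tag{13}
$$

The sum of $N_i^{-1/2}$ over a cell is at most $2\sqrt n$, so $P_n[(n/N)^{1/2}/(1+k^2)]\le C$. By Lemma 1(iii), $P_n[(1+k^2)1_A]\le C$. The Cauchy–Schwarz inequality then bounds $P_n[(n/N)^{1/4}1_A]$. Since $P_n(A)\to0$,

$$
P_n[1_A\log(n/N)]\to0,\qquad\text{and so}\qquad P_n\big[1_A|\log(h\tilde g)|\big]\to0.
$$

We now compare $-\log(h\hat g)$ with $y^2/2$ on $A$. By (9), $-\log(h\hat g(x_i))\ge y_i^2/2$.

For the converse, take $i\in A$ with $x_i>0$, the other sign being symmetric. By Lemma 1, $y_i>0$ and $q$ increases on $[x_i,\infty)$. So $v_l\le v_i$ whenever $x_l>x_i$. Using $\Phi(-t)\le2\phi(t)$ for $t\ge0$, and then (13),

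$$
\Phi(-y_i)=1-\hat G(x_i)\le2h\hat g(x_i)+v_i\le C\frac n{N_i}h\hat g(x_i).
$$

Therefore

$$
-\log(h\hat g(x_i))\le y_i^2/2+C(1+|y_i|)+\log(n/N_i).
$$

Finally $P_n[|y|1_A]\to0$, because $P_ny^2$ is bounded. This proves (ii).

(iii) By (13), $\log(\tilde g/\hat g)\le C+\log(n/N)+\log(1/v)$. Average over $A$ and use (ii). □

The next lemma shows that the discarded observations do not affect the cross moment.

**Lemma 3.** *Let $(U_{i1},U_{i2})$ be a sample from a Gaussian copula with $|\rho|<1$. Let $y_{ij}$ be a possibly random nondecreasing function of $U_{ij}$, with $P_ny_j^2=O_P(1)$. Then $|y_{i1}y_{i2}|\le M_nW_i$ for all $i$, where $M_n=O_P(1)$ and the $W_i$ are i.i.d. and integrable.*

*Proof.* Suppose $y_{ij}<0$, and let $r$ be the rank of $U_{ij}$. Monotonicity gives $ry_{ij}^2\le nP_ny_j^2$. The representation of uniform order statistics by sums of exponentials shows that $\max_rnU_{(r)}/r=O_P(1)$. With the symmetric argument for positive scores, we get, uniformly in $i$,

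$$
y_{ij}^2\le O_P(1)/\min(U_{ij},1-U_{ij}).
$$

Take $W_i=\prod_j\min(U_{ij},1-U_{ij})^{-1/2}$. In terms of $\xi_j=\Phi^{-1}(U_{ij})$, it is at most a polynomial times $\exp(\|\xi\|^2/4)$. The density of $\xi$ is at most $C\exp\{-\|\xi\|^2/(2+2|\rho|)\}$, so $W_i$ is integrable. □

*Proof of Theorem 1.* Write $x_i=(\varepsilon_i-\bar\varepsilon)/S$, where the $\varepsilon_i$ are the true residuals, with sample mean $\bar\varepsilon\to0$ and sample variance $S^2\to1$. Lemmas 1 and 2 apply, and $\int|\hat g-\tilde g|\le P_n|v-1|$. Letting $\eta\downarrow0$ gives the bounds on $e_j$. Lemma 2(ii) is the first part of (6).

The scores $y_{ij}$ approach $\Phi^{-1}(G_j(\varepsilon_{ij}))$ uniformly where the latter are bounded. Lemma 3 supplies uniform integrability, so $P_n[y_1y_2]\to\rho$. Equation (5) gives the second part of (6).

For Algorithm 1, the proof of Lemma 2(i) applies with $A$ empty. □

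*Proof for Example 3.* By Lemma 1(iii), $A\subset\{n\}$. If $s>1$, choose $\eta$ with $s^2>1/(1-\eta)$. Then $A$ is eventually empty and $e\to0$.

If $s<1$, the identity $P_n[(1-v)x^2]=h^2$ and Lemma 1(ii) give $(1-s^2)h^2\le Ch\sqrt\lambda$. Hence $\lambda x_n^2\ge\kappa nh^4\to\infty$, and $v_n=0$. By (9) and (10), $y_n^2/n\to s^2$. □

### A.3 Proofs of Theorems 2 and 3

Here $J$ is Euclidean, so $1-v=\min(q,1)$. Put $T=S/\sqrt\lambda$, which tends to infinity. Let $H_n$ be the empirical version of $H$, based on the $\varepsilon_i$. It is nonincreasing. By (11), uniformly in $i$,

$$
q(x_i)=\varepsilon_i^2/T^2+o_P(1)(1+|\varepsilon_i|/T).\tag{14}
$$

**Lemma 4.** *With probability tending to one, $H_n(T)\le Ch^2$. If $E\varepsilon^4=\infty$, then $H_n(T)/h^2\to1$ in probability.*

*Proof.* Let $m(u)=u\min(u,1)$. Then $P_nm(q)=\lambda h^2$ and $P_nm(\varepsilon^2/T^2)=\lambda H_n(T)/S^2$. The function $\sqrt m$ is 1-Lipschitz, and $q(x_i)-\varepsilon_i^2/T^2$ is affine in $\varepsilon_i$. The triangle inequality in $L^2(P_n)$ gives

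$$
\big|h-\sqrt{H_n(T)}/S\big|\le C(|q_0|+|q_1|+\lambda)/\sqrt\lambda.
$$

By Lemma 1(ii), the right side is at most $Ch$.

Now let $E\varepsilon^4=\infty$, and let $Q$ be a subsequential limit of the polynomials $q/(h\sqrt\lambda)$. It suffices to show that $Q=0$. The functions $\min(q,1)/(h\sqrt\lambda)$ converge locally uniformly to $Q$, and have norm at most one in $L^2(P_n)$. So $Q\in L^2(G)$, which forces $Q$ to be affine.

By (3), these functions are orthogonal to $1$ and $x$ in $L^2(P_n)$. Since $x^2$ is uniformly integrable, $Q$ is orthogonal to $1$ and $x$ in $L^2(G)$. Hence $Q=0$. □

*Proof of Theorem 2.* Put $V(t)=E\min(\varepsilon^4,t^4)$ and $B(t)=E[\varepsilon^21\{|\varepsilon|>t\}]$. The variable $\varepsilon^2$ is attracted to the normal law if and only if $t^4\tau(t)=o(V(t))$, and $V$ is then slowly varying [8, XVII.5].

Suppose this holds. Karamata's theorem [3] gives

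$$
B(t)=o(V(t)/t^2),\qquad E\min(\varepsilon^8,t^8)=o(t^4V(t)).\tag{15}
$$

Define $a_n$ by $nV(a_n)=a_n^4$. Let $b_n=\inf\{t\ge1:V(t)\le h_n^2t^2\}$ and $s_n=\min(a_n,b_n)$. Then $s_n\to\infty$, $V(s_n)\ge s_n^4/n$ and $V(s_n)\ge h_n^2s_n^2$.

For fixed $\delta\in(0,1)$, Chebyshev's inequality and (15) give $P_n\min(\varepsilon^4,\delta^4s_n^4)/V(s_n)\to1$. Therefore $H_n(\delta s_n)\ge(1-o_P(1))h^2/\delta^2$. For small $\delta$, Lemma 4 implies $T>\delta s_n$ with probability tending to one. By (14), with $\eta=1/2$,

$$
A\subset\{i:|\varepsilon_i|>\delta s_n/2\}.
$$

If $s_n=a_n$, the set on the right is nonempty with probability at most $n\tau(\delta a_n/2)\to0$. If $s_n=b_n$, then $B(\delta s_n/2)=o(h_n^2)$ by (15). In both cases $P_n[x^21_A]=o_P(h^2)$, and Lemma 2(i) gives $e\to0$.

Conversely, suppose $u_m^4\tau(u_m)\ge\kappa V(u_m)$ for a sequence $u_m\to\infty$. Then $E\varepsilon^4=\infty$. Since $H(t)\le V(t)/t^2+B(t)$ and $B(t)\ge t^2\tau(t)$, we have $H(u_m)\le CB(u_m)$.

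At a sample size $n_m$, take $h^2=2H(u_m/4)\le32H(u_m)$. At all other sizes, take $h=n^{-1/5}$. Let $n_m$ grow so fast that $nh\to\infty$ and that the empirical versions of $H(u_m/4)$ and $B(u_m)$ have vanishing relative errors.

Along $n_m$, Lemma 4 gives $T\le u_m/4$ with probability tending to one. By (14) and (10), every observation with $|\varepsilon_i|>u_m$ then has zero weight and $|y_i|\ge|\varepsilon_i|/(2h)$. Hence

$$
e\ge B(u_m)/(8h^2)-o_P(1)\ge\kappa-o_P(1).\qquad\square
$$

*Proof of Theorem 3.* By Karamata's theorem,

$$
H(t)\sim\frac{2\alpha\,t^2\tau(t)}{(4-\alpha)(\alpha-2)},\qquad D(t):=E(|\varepsilon|-t)_+^2\sim\frac{2t^2\tau(t)}{(\alpha-1)(\alpha-2)}.
$$

So $D(t)/H(t)\to\gamma:=(4-\alpha)/\{\alpha(\alpha-1)\}$. If $h_n\propto n^{-1/5}$, then $n\tau(t_n)=n^{1-2\alpha/\{5(\alpha-2)\}+o(1)}$, which gives the threshold $10/3$.

Suppose $n\tau(t_n)\to\infty$. If $|f(u)|\le C\min(u^4,u^2)$ and $1<\beta<\alpha/2$, then $E|f(\varepsilon/t_n)|^\beta=O(\tau(t_n))$. The von Bahr–Esseen inequality [14] bounds the $\beta$-th central absolute moment of $P_nf(\varepsilon/t_n)$ by $Cn^{1-\beta}\tau(t_n)$. Thus

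$$
P_nf(\varepsilon/t_n)=Ef(\varepsilon/t_n)+o_P(\tau(t_n)).\tag{16}
$$

In particular $H_n(st_n)/h^2\to s^{2-\alpha}$ for every $s>0$. By Lemma 4, $T/t_n\to1$.

Fix $\delta\in(0,1/2)$ and take $\eta=\delta$. By (14), with probability tending to one, $v_i=0$ when $|\varepsilon_i|\ge(1+\delta)t_n$, and $v_i\ge\delta$ when $|\varepsilon_i|\le(1-\delta)t_n$. The argument for (10) gives $|y_i|\ge(|\varepsilon_i|-(1+\delta)t_n)/(Sh)$. By (16) and Lemma 2(i),

$$
e\ge(1+\delta)^{2-\alpha}\gamma-o_P(1).
$$

For the upper bound, put $b=(1-2\delta)t_n$. The observations with $b\le\varepsilon_i\le(1-\delta)t_n$ give $1-\hat G((b-\bar\varepsilon)/S)\ge\kappa\tau(t_n)$, and the left tail is similar. By (9), on $A$,

$$
|y_i|\le C\sqrt{\log(1/\tau(t_n))}+(|\varepsilon_i|-b)_+/(Sh).
$$

Since $P_n(A)=O_P(\tau(t_n))$, the first term is negligible in mean square. Hence $e\le(1-2\delta)^{2-\alpha}\gamma+o_P(1)$. Let $\delta\downarrow0$.

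Suppose now $n\tau(t_n)\to0$, and define $a_n$ by $n\tau(a_n)=1$. Regular variation gives $t_n/a_n\to\infty$, and then $nh_n^2=o(a_n^2)$. Also $a_n/\max_i|x_i|=O_P(1)$.

If $A$ is nonempty, the point of largest modulus has $\lambda x^2\ge\kappa$. By (11), it satisfies $(1-v)q\ge\kappa\lambda x^2$. Lemma 1(ii) then gives $\max_ix_i^2\le Cnh^2$. This event has vanishing probability, so $e\to0$. □

### A.4 Proof of Theorem 4

Under (8), $\psi(u)\ge\kappa\exp(-Cu_+)$. So $\log(1/v_i)\le C(1+\lambda x_i^2)$ on $A$. Lemma 2(iii) gives $e\le CP_n(A)+C\lambda+o_P(1)\to0$.

Suppose (8) fails, and put $\Lambda(u)=\log(1/\psi(u))\le\infty$. Then $\limsup_{u\to\infty}\Lambda(u)/u=\infty$.

*Construction.* Start from $\eta_1=M_1=n_1=1$. For $m\ge2$, put $L_m=M_{m-1}+1$ and

$$
u_m=\frac{\eta_m^2M_m^2}{m^3L_m^4},\qquad p_m=\Big(1-\frac1m\Big)\frac{\eta_m^2}{M_m^2}.
$$

Choose $\eta_m>0$, $M_m$ and $n_m>n_{m-1}$, in this order, so that

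$$
\eta_m\le4^{-m}\eta_{m-1},\quad M_m\ge4^mL_m^2,\quad u_m\ge1,\quad\Lambda(u_m)\ge M_m^2/\eta_m^2,\quad n_mp_m\ge4^m.
$$

This is possible because the fourth condition reads $\Lambda(u_m)/u_m\ge m^3L_m^4/\eta_m^4$, whose right side does not involve $M_m$. In the Euclidean case $\Lambda(u)=\infty$ for $u\ge1$. One may then take $\eta_m=n_m^{-1/5}$ and $M_m=n_m^{1/4}$, with $n_m$ large enough.

Let $g$ be continuous and symmetric, with mass $p_m$ on the block $M_m\le|x|\le M_m+1$. Place the remaining mass in $[-2,2]$ so that the variance is one. Take $h=\eta_m$ at $n=n_m$, and $h=n^{-1/5}$ otherwise.

*Analysis at $n=n_m$.* The number of observations in block $m$ has relative error $O_P(2^{-m})$. The later blocks have total second moment $O(4^{-m}h^2)$. Truncating at $L_m$ and using $L_m^2/\sqrt n\le2^{-m}$ shows that $S=1+O_P(2^{-m})$. Hence, with probability tending to one,

$$
P_n[x^21\{|\varepsilon|>L_m\}]\le\Big(1-\frac1{2m}\Big)h^2.
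$$

Recall that $P_n[(1-v)x^2]=h^2$, $1-v\le1$ and $P_nx^2=1$. So some observation with $|\varepsilon_i|\le L_m$ has $1-v_i\ge h^2/(2m)$. At that observation,

$$
\kappa h^2/m\le q(x_i)\le Ch\sqrt\lambda\,L_m^2.
$$

It follows that $\lambda M_m^2\ge\kappa mu_m$. By (11), all observations with $|\varepsilon_i|\ge M_m$ have $q(x_i)\ge u_m$, and therefore $v_i\le\exp(-M_m^2/h^2)$. For these observations,

$$
\Phi(-|y_i|)\le\exp(-M_m^2/h^2)+\Phi\Big(-\frac{M_m-L_m}{Sh}\Big).
$$

Thus $|y_i|\ge(1-o_P(1))M_m/h$, and $e\ge(1-o_P(1))p_mM_m^2/h^2-o_P(1)$. The right side tends to one. Theorem 1 gives the reverse inequality. □

### A.5 Proof of Theorem 5

Fix a margin, and let $\varepsilon_i$ be the residual of $X_i$ in its true cluster. Inequalities below hold with probability tending to one.

*The pseudo-sample.* Assumption 2 and the finite variances imply that $\pi^+$, $\mu^\pm$ and $\sigma^\pm$ are consistent. Hence there is $C_0\ge2$ such that every residual $x=(X_i-\mu_z^\pm)/\sigma_z^\pm$ satisfies

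$$
|x|\le C_0(1+|\varepsilon_i|),\qquad\text{and}\qquad C_0^{-1}\le x/\varepsilon_i\le C_0\ \text{ if }|\varepsilon_i|\ge C_0.
$$

Given the data and the input, $P_nx$ and $P_nx^2$ have conditional means

$$
\sum_z\pi_z^+\frac{\mu_z^+-\mu_z^-}{\sigma_z^-},\qquad\sum_z\pi_z^+\frac{(\sigma_z^+)^2+(\mu_z^+-\mu_z^-)^2}{(\sigma_z^-)^2}.
$$

Their conditional variances are at most $Cn^{-2}\sum_i(1+\varepsilon_i^4)$. This is $O_P(n^{4/\alpha'-2})=o_P(h^4)$ for $10/3<\alpha'<\alpha$. Therefore $P_nx=o_P(h^2)$ and $P_nx^2=1+o_P(h^2)$. The same conditioning shows that the empirical law of the pseudo-sample tends to $G$. So Lemma 1(i) applies.

*A bound on the scores.* Suppose $b_n\to\infty$, $n\tau(b_n)\to\infty$, and $v_i\ge\kappa\exp(-Cx_i^2)$ whenever $|x_i|\le2C_0^2b_n$. The ratio of the empirical to the true tail function tends to one in probability, uniformly where $n$ times the latter tends to infinity [15].

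Hence, uniformly for $x$ between a large constant and $b_n$, a proportion at least $\kappa x^{-4}$ of the $\varepsilon_i$ lies in $[C_0x,2C_0x]$. Their pseudo-observations lie in $[x,2C_0^2x]$, so $1-\hat G(x)\ge\kappa x^{-4}\exp(-Cx^2)$. Treating the left tail alike and using (9) beyond $b_n$, we get

$$
|y(x)|\le C(1+|x|)+h^{-1}|x|1\{|x|>b_n\}.\tag{17}
$$

Over the residuals of any cluster $z$, the last term has mean square $O_P(b_n^2\tau(b_n)/h^2)$.

*The cross moment.* Suppose $P_ny_{jz}^2=O_P(1)$ for both margins. Lemma 3 applies within each true cluster. The scores converge locally uniformly to their true values, and $P_n|w_z-w_z^*|\to0$. Hence

$$
P_n[w_zy_{1z}y_{2z}]\to\pi_z\rho_z.\tag{18}
$$

*Proof of (i).* The lower bound on the weights holds at all points. Take $b_n=n^\beta$ with $2/\{5(\alpha-2)\}<\beta<1/\alpha$. The last term of (17) then vanishes in mean square. So $P_n[w_zy_{jz}^2]\to\pi_z$, and (5) and (18) give the result.

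*Proof of (ii).* Put $u=1-v=\min(q,1)$ and $u_0=\min(\lambda x^2,1)$. The product $(q_0+q_1x)(u-u_0)$ is nonnegative. On any fixed interval it eventually equals $(q_0+q_1x)^2$.

By (3), $P_n[(q_0+q_1x)u]=q_1P_nx$. Also $|u_0|\le|\lambda|x^2$ and $P_n|x|^3=O_P(1)$. Averaging the product therefore gives

$$
|q_0|+|q_1|=o_P(h^2)+O_P(|\lambda|).
$$

Next, $P_n[ux^2]=h^2(1+o_P(1))$ and $|u-u_0|\le|q_0+q_1x|$. Hence

$$
P_n[u_0x^2]+O_P(|\lambda|)=h^2(1+o_P(1)).
$$

Thus $\lambda\ne0$. Since $\lambda\to0$ and the fourth moment is infinite, $P_n[u_0x^2]/\lambda\to\infty$. It follows that $\lambda>0$, $\lambda=o_P(h^2)$ and $P_n[u_0x^2]/h^2\to1$.

Put $T=\lambda^{-1/2}$. Up to a term $O(\lambda)$, the quantity $P_n[u_0x^2]$ lies between two constant multiples of $H_n(T)$. By (16), $\kappa t_n\le T\le Ct_n$. Moreover $|q_1|T=o_P(h^2t_n)\to0$, because $\alpha>3$. Consequently $v_i\ge1/2$ when $|x_i|\le T/2$, and $v_i=0$ when $|x_i|\ge2T$.

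We may now apply (17) with $b_n$ a small multiple of $t_n$. This gives $P_ny_{jz}^2=O_P(1)$, so (18) holds.

By (10), an observation with $|\varepsilon_i|\ge4C_0T$ has $|y_{ijz}|\ge|\varepsilon_i|/(2C_0h)$ for every $z$. By (16) and $\sum_zw_{iz}=1$, these observations contribute at least a constant $\kappa_0>0$ to $\sum_zP_n[w_zy_{jz}^2]$. The observations in a large fixed interval contribute an amount arbitrarily close to $\pi_z$ to the $z$-th term.

Hence the quantity $e$ in (5) is at least $-o_P(1)$ in every cluster, and at least $\kappa_0/2$ in some cluster. In that cluster, (5) and (18) give

$$
|\hat\rho_z|\le\frac{|\rho_z|+o_P(1)}{1+\kappa_0/4}.
$$

Since all $\rho_z$ are nonzero, the proof is complete. □
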